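# How Many Response Regions Can One Layer of Power Linear Units Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a Power Linear Unit (PoLU) is worth only a bounded number of response regions. The answer is no, even with one input and one hidden layer. First, for every power $n>0$, a layer of $w$ PoLUs can have $\Omega(w\log\log w)$ response regions, although it has only $3w+1$ parameters. Second, the number can be $\Omega(w\log w/\log\log w)$ when $n\ge w^{c}$ for a fixed $c>0$, and also for Exponential Linear Units (ELUs). Third, it is always $O(w\log w)$, with a constant independent of $n$. For ELUs and for large powers, this determines the maximum up to a factor $O(\log\log w)$. The best earlier bounds known to us are linear from below and quadratic from above.

## 1. Introduction

The flexibility of a neural network is often measured by the number of regions on which its output behaves simply [2, 3]. For Rectified Linear Units (ReLUs) and one input, the count for one hidden layer is immediate. Each unit supplies one breakpoint, so $w$ units give at most $w+1$ regions.

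Li, Ding and Li [1] introduced PoLU, which is linear for positive inputs and follows a power function for negative ones. They extended the notion of a response region by requiring monotonicity in place of linearity. Their theoretical case for PoLU is a layer that identifies two intervals per unit when the power $n$ exceeds $1$, where the ReLU construction identifies one. It is natural to ask what the best possible replacement for this number two is.

We show that no constant is the answer, whatever the power. The maximal number of regions per unit tends to infinity with the width, but at most logarithmically. The effect needs both halves of the activation. Without the curved halves the output is piecewise linear. Without the breakpoints, Descartes' rule of signs gives a linear bound.

## 2. Related Work

Counting regions by identifying parts of the input space goes back to [2, 3]. The construction in [1] applies this method to PoLUs with $n>1$ and to ELUs [4] with $\alpha>1$. For one input and one layer, it is linear in the width.

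Pfaffian methods give finite bounds for many curved activations [6, 7], but these bounds are at least exponential in the number of units. Lezeau and Lotz [8] obtain polynomial bounds for one sigmoid layer with rational weights of bounded height. The closest upper bound is due to Goebbels [5]. He treats each interval between breakpoints separately and obtains $O(w^2)$ zeros for a sum of $w$ ELUs.

For sums without breakpoints, removing one term at a time by Rolle's theorem is classical [9]. Its Wronskian form is developed in [10] and in recent work on sums of powers of polynomials [11]. Our upper bound uses the same elementary step, but shares each removal among many intervals.

A related superlinear phenomenon occurs for the upper envelope of $w$ line segments. Its maximal complexity exceeds $w$ by an inverse Ackermann factor [12, 13]. On a logarithmic scale, such an envelope describes a sum of truncated exponentials in which one term dominates at a time. Our lower bounds rely on cancellation and grow much faster.

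We borrow two further tools. Producing polynomials by differencing an activation in its weight is standard in approximation theory [14]. Lemma 5 is a variant of the Hobby–Rice theorem [15], proved by the antipodal argument of Pinkus [16].

## 3. Response Regions of One Layer

This section gives the definitions, states the three main bounds, and proves the upper one.

**Definition 1.** For $0<n<\infty$, the PoLU [1] is
$$
f_n(z)=\begin{cases}z&\text{if } z\ge0,\\ (1-z)^{-n}-1&\text{if } z<0.\end{cases}
$$
We write $f_\infty$ for the ELU, whose negative branch is $\alpha(e^z-1)$, with any fixed $\alpha>0$. A *layer of width $w$* computes
$$
F(x)=c_0+\sum_{i=1}^w c_i f_n(a_ix+b_i),\qquad x\in\mathbb R.
$$

**Definition 2.** Following [1], a *response region* of $F$ is a maximal open interval on which $F$ is differentiable and monotonic. Let $R_n(w)$ be the largest number of response regions of a layer of width $w$.

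**Theorem 1.** *For all $n\in(0,\infty]$ and $w\ge1$,*
$$
R_n(w)\le (w+1)\big(\lceil\log_2(w+1)\rceil+2\big).
$$

**Theorem 2.** *For all $n\in(0,\infty]$ and $w\ge16$,*
$$
R_n(w)\ge \frac{w}{64}\,(\log_2\log_2 w-3).
$$

**Theorem 3.** *Let $K\ge2$ be an integer and $m=(K+1)^K$. If $w\ge6m$ and $(4m)^6\le n\le\infty$, then*
$$
R_n(w)\ge\frac{K-1}{24}\,w .
$$
*Consequently, with $\nu=\min(n,w)$, we have $R_n(w)=\Omega(w\log\nu/\log\log\nu)$ as $\nu\to\infty$, with an absolute constant.*

*Proof of Theorem 1.* A constant unit can be absorbed into $c_0$, so assume that all $a_i\ne0$. Order the breakpoints $t_i=-b_i/a_i$ as $t_1\le\dots\le t_w$, and put $t_0=-\infty$, $t_{w+1}=\infty$.

Suppose first that $n<\infty$. On its curved side, unit $i$ contributes $\gamma_i|x-p_i|^{-n-2}$ to $F''$, where $\gamma_i$ is a constant and $p_i=(1-b_i)/a_i$. On its linear side, which contains $p_i$, it contributes $0$.

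For a block of indices $B=\{k,\dots,l\}\subseteq\{0,\dots,w\}$, put
$$
J_B=(t_k,t_{l+1}),\qquad U_B=\{i\le k:a_i<0\}\cup\{i>l:a_i>0\}.
$$
Every unit in $U_B$ is on its curved side throughout $J_B$. Hence
$$
g_B(x)=\sum_{i\in U_B}\gamma_i|x-p_i|^{-n-2}\prod_{j=k+1}^{l}\frac{p_j-p_i}{x-p_i}\tag{1}
$$
is analytic on $J_B$. If $B$ is a singleton, then $g_B=F''$ on $J_B$. If $B=\{0,\dots,w\}$, then $g_B=0$.

For $g$ analytic on an interval $J$, let $z(g,J)$ be its number of distinct zeros, with $z(g,J)=0$ if $g\equiv0$.

Consider a sum $g$ of the form (1), with $r$ factors in each product and no pole in $J$. Put $s=n+2+r$ and
$$
\tilde g=g+\frac{x-p_j}{s}\,g'.
$$
This operation multiplies term $i$ by $(p_j-p_i)/(x-p_i)$. In particular, it removes term $j$ if that term is present. We claim that
$$
z(g,J)\le z(\tilde g,J)+1.\tag{2}
$$
Assume $g\not\equiv0$ and let $\omega=|x-p_j|^s$. Away from $p_j$, the derivative $(\omega g)'$ is a nowhere vanishing multiple of $\tilde g$. If $\tilde g\equiv0$, then $\omega g$ is a nonzero constant on each side of $p_j$, so $z(g,J)\le1$. Otherwise, Rolle's theorem gives a zero of $\tilde g$ between any two zeros $u<v$ of $g$. If $u<p_j<v$, we apply it on $[u,p_j]$, since $\omega g$ also vanishes at $p_j$. This proves (2).

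Now split $B$ into consecutive blocks $B_1,B_2$. Applying the operation for the $|B_2|$ missing indices $j$ turns $g_{B_1}$ into $g_B$ on $J_{B_1}$. Likewise, $|B_1|$ operations turn $g_{B_2}$ into $g_B$ on $J_{B_2}$. These two intervals are disjoint subsets of $J_B$, so
$$
z(g_{B_1},J_{B_1})+z(g_{B_2},J_{B_2})\le z(g_B,J_B)+|B|.
$$
Summing over a balanced binary subdivision of $\{0,\dots,w\}$ gives
$$
\sum_{k=0}^w z\big(F'',(t_k,t_{k+1})\big)\le (w+1)\lceil\log_2(w+1)\rceil.\tag{3}
$$
For $n=\infty$, the same argument proves (3) with
$$
g_B=\sum_{i\in U_B}\gamma_ie^{a_ix}\prod_{j=k+1}^l(a_i-a_j),\qquad \tilde g=g'-a_jg,\qquad \omega=e^{-a_jx}.
$$

By Rolle's theorem again, an interval contributing $z$ to (3) splits into at most $z+2$ cells on which $F$ is strictly monotonic or constant. A response region contains every cell that it meets, so its left endpoint is the left endpoint of a cell. Distinct regions have distinct left endpoints. There are therefore no more regions than cells. ∎

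## 4. Constructions

Both lower bounds are recursive. We place several copies of an oscillating function side by side, all using the same curved branches. We then separate the coinciding branches very slightly. This preserves the existing oscillations and supplies new parameters, which we spend on further oscillations. Each round adds a constant number of regions per unit.

### 4.1 Switched sums

A function *changes sign at least $Z$ times* if it has nonzero values of alternating sign at $Z+1$ increasing points. A layer with this property has at least $Z$ response regions, because its derivative alternates in sign at $Z$ points that are not breakpoints.

Put
$$
\phi_n(u)=(1+u/n)^{-n},\qquad \phi_\infty(u)=e^{-u}.
$$
No derivative of $\phi_n$ vanishes at $0$.

**Lemma 1.** *For $\lambda>0$ and $0\le u<v$, three units can compute a function equal to $0$ on $(-\infty,u]$ and to $\phi_n(\lambda x)$ on $[v,\infty)$.*

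*Proof.* Choose distinct $t_1,t_2,t_3\in(u,v)$. For finite $n$, put $X=1+\lambda x/n$ and $s_i=1+\lambda t_i/n$. The unit $f_n(1-X/s_i)$ equals $1-X/s_i$ for $x\le u$, and $s_i^nX^{-n}-1$ for $x\ge v$. Choose output weights satisfying
$$
\sum\gamma_i=\sum\gamma_i/s_i=0,\qquad \sum\gamma_is_i^n=1.
$$
This is possible because the three points $(1/s_i,s_i^n)$ lie on a strictly convex curve.

For $n=\infty$, use the units $f_\infty(\lambda(t_i-x))$. The equations $\sum\gamma_i=\sum\gamma_it_i=0$ and $\alpha\sum\gamma_ie^{\lambda t_i}=1$ are solvable for the same reason. ∎

**Definition 3.** A *list* of length $m$ consists of weights $c_1,\dots,c_m$ and rates $\lambda_1,\dots,\lambda_m>0$. Its partial sums are
$$
S_\tau(x)=\sum_{j\le\tau}c_j\phi_n(\lambda_jx).
$$
A *pattern* is a vector $d=(d_1,\dots,d_m)$ of integers with $0\le d_\tau<m$. Its *density* is $\kappa=\frac1m\sum_\tau d_\tau$. A list *realizes* $d$ if each $S_\tau$ with $d_\tau>0$ changes sign at least $d_\tau$ times on $W_\tau=[\tau,\tau+\frac12]$.

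**Lemma 2.** *If a pattern of length $m$ and density $\kappa$ is realized, then $R_n(w)\ge\kappa w/12$ for all $w\ge6m$.*

*Proof.* By Lemma 1, switch term $j$ on inside $(j-\frac12,j)$, and subtract it again inside $(m+\frac12,m+1)$. This uses $6m$ units. The result equals $S_\tau$ on $W_\tau$ and vanishes outside $(0,m+1)$. Add $\lfloor w/6m\rfloor\ge w/12m$ translates with disjoint supports. Each contributes $\kappa m$ sign changes. ∎

The next lemma separates coinciding rates. Let $\Phi$ be a smooth map from an open interval to a Banach space. For distinct $\lambda_1,\dots,\lambda_m$ in that interval, put
$$
V_r=\operatorname{span}\{\Phi^{(s)}(\lambda_j):1\le j\le m,\ 0\le s<r\}.
$$

**Lemma 3.** *For each $j$, let $(\mu_{jk})_k$ be a finite family of at least $r$ distinct numbers. Write $\Sigma_\eta(u)=\sum_{j,k}u_{jk}\Phi(\lambda_j+\eta\mu_{jk})$. As $\eta\downarrow0$:*

*(a) If $\sum_ku_{jk}\mu_{jk}^s=0$ for all $j$ and $0\le s<r$, then $\Sigma_\eta(u)=O(\eta^r\max|u_{jk}|)$.*

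*(b) For every $g\in V_r$ there are weights $v_{jk}=O(\eta^{1/2})$ with $\Sigma_\eta(v)=\eta^{r-1/2}g+O(\eta^r)$.*

*Proof.* Taylor's theorem gives
$$
\Sigma_\eta(u)=\sum_j\sum_{s<r}\eta^s\Big(\sum_ku_{jk}\mu_{jk}^s\Big)\frac{\Phi^{(s)}(\lambda_j)}{s!}+O(\eta^r\max|u_{jk}|),
$$
which proves (a). For (b), write $g=\sum g_{js}\Phi^{(s)}(\lambda_j)/s!$. Vandermonde matrices have full rank, so there are $b_{jks}$ with $\sum_kb_{jks}\mu_{jk}^{s'}=\delta_{ss'}$ for $s,s'<r$. Take $v_{jk}=\sum_{s<r}g_{js}\,\eta^{r-1/2-s}\,b_{jks}$. ∎

From now on, $\Phi(\lambda)$ is the function $x\mapsto\phi_n(\lambda x)$.

**Lemma 4.** *If all $\lambda_j\in(0,\delta)$, then $V_r$ contains functions $g_0,\dots,g_{mr-1}$ such that*
$$
g_i(x)=x^i\,\frac{\phi_n^{(i)}(\theta x)}{\phi_n^{(i)}(0)}\qquad\text{for some }\theta=\theta(i,x)\in(0,\delta).
$$
*This holds for $x\ge0$, and for all real $x$ if $n=\infty$.*

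*Proof.* List each rate $r$ times. Take the divided difference of $\Phi$ at the first $i+1$ entries, and multiply it by $i!/\phi_n^{(i)}(0)$. The result lies in $V_r$. The mean value theorem for divided differences gives the formula. ∎

Our target functions will be $C_d(x)=T_d(4x-1)$, where $T_d$ is the Chebyshev polynomial. On $[0,\frac12]$ we have $|C_d|\le1$, and $C_d$ takes the values $\pm1$ alternately at $d+1$ points.

### 4.2 PoLU with any power

Translating a power function moves its pole, so translated copies do not share their rates. We therefore keep the rates fixed and move the oscillations through the weights, which will be polynomials in the displacement $\xi$.

*Proof of Theorem 2.* Fix $n$. Call a pattern $d$ of length $m$, with $d_m=0$, *movable* if the following holds for all $L,\varepsilon>0$. There are distinct rates in $(0,\varepsilon)$, weights $c_j(\xi)$ that are polynomials of degree less than $m$, and constants $\rho_\tau$ with $|\rho_\tau|\ge1$, such that for all $x,\xi\in[0,L]$,
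$$
\left|\frac{S_\tau(x;\xi)}{\rho_\tau}-C_{d_\tau}(x-\xi-\tau)\right|<\varepsilon\quad\text{whenever }d_\tau>0,\tag{4}
$$
$$
|S_m(x;\xi)|<\varepsilon.\tag{5}
$$
Taking $L=m+1$, $\varepsilon=\frac12$ and $\xi=0$ shows that a movable pattern is realized. The pattern $(0,0)$ is movable, with zero weights.

Let $d$ be movable of length $m\ge2$, and put
$$
K=2m,\qquad M=2Km=4m^2,\qquad D=m^2-1.
$$
Form $d'$ by concatenating $2K$ copies of $d$ and replacing the zero in position $Km$ by $D$. We show that $d'$ is movable. Fix $L$ and $\varepsilon$.

*Choice of the old list.* Write
$$
C_D(x-\xi-Km)=\sum_{i\le D}\pi_i(\xi)x^i,
$$
where $\deg\pi_i\le D$. Apply Lemma 4 with $r=m$. Choose $\delta<\varepsilon/(1+2^K)$ so small that, for every choice of $m$ distinct rates in $(0,\delta)$, the function
$$
G(x;\xi)=\sum_{i\le D}\pi_i(\xi)g_i(x)
$$
is within $\varepsilon/2$ of $C_D(x-\xi-Km)$ on $[0,L]^2$. Take a list for $d$ with parameters $L+M$ and $\delta$.

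*Copying.* For $0\le k<2K$, let $\bar k=k\bmod K$ and $A_k=(-1)^{\bar k}\binom{K-1}{\bar k}$. Block $k$ of the new list has the rates $\lambda_j$ and the weights
$$
u_{jk}(\xi)=A_k\,c_j(\xi+km),\qquad 1\le j\le m.
$$
The partial sum in position $km+\tau$ is
$$
A_kS_\tau(x;\xi+km)+\sum_{l<k}A_lS_m(x;\xi+lm).
$$
We have $|A_k\rho_\tau|\ge1$ and $\sum_l|A_l|=2^K$. After division by $A_k\rho_\tau$, every inherited instance of (4) therefore holds with error less than $(1+2^K)\delta<\varepsilon$.

*Separating the rates.* Replace the rate $\lambda_j$ in block $k$ by $\lambda_j+\eta\bar k$. In each half of the list, that is, for $k<K$ and for $k\ge K$,
$$
\sum_k u_{jk}(\xi)\,\bar k^{\,s}=0\qquad(0\le s<m).
$$
Indeed, this is a finite difference of order $K-1$ of a polynomial of degree at most $2m-2=K-2$. By Lemma 3(a) in $C[0,L]$, each half sums to $O(\eta^m)$, uniformly in $\xi\in[0,L]$.

Let $v^{(i)}$ be the weights given by Lemma 3(b) for $g_i$, with $r=m$ and $\mu_{jk}=k$ for $0\le k<K$. Put $v(\xi)=\sum_i\pi_i(\xi)v^{(i)}$. Add $v(\xi)$ to the weights of the first half, and subtract it from those of the second half. All weights have degree less than $M$ in $\xi$. Every partial sum has changed by $O(\eta^{1/2})$, so the inherited inequalities persist for small $\eta$.

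Finally, multiply all weights and all inherited normalizing constants by $\eta^{1/2-m}$. The partial sum in position $Km$ becomes $G+O(\eta^{1/2})$, and the total becomes $O(\eta^{1/2})$. For small $\eta$, this gives (5) and the new instance of (4), with $\rho_{Km}=1$. All inequalities are strict on a compact set, so a further small perturbation makes the rates distinct. Thus $d'$ is movable.

*Counting.* Each round raises the density by $(m^2-1)/4m^2\ge3/16$. After $h$ rounds starting from $(0,0)$, the length is $m_h=8^{2^h}/4$, and $6m_h\le16^{2^h}$. Take $h=\lfloor\log_2\log_2w\rfloor-2$. Then $w\ge6m_h$, and Lemma 2 gives $R_n(w)\ge hw/64$. ∎

### 4.3 ELU and PoLU with a large power

The previous construction squares the length in each round. For exponentials, translation preserves the rates exactly, and far fewer copies suffice. The weights of the copies are then prescribed, so we obtain the cancellation by choosing the separations $\mu_{jk}$.

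**Lemma 5.** *Let $K\ge2$ and $u_0+\dots+u_K=0$. Suppose that the partial sums $\sigma_k=u_0+\dots+u_k$, for $0\le k<K$, are nonzero and alternate in sign. Then there are $0=\mu_0<\dots<\mu_K=1$ with*
$$
\sum_{k=0}^Ku_k\mu_k^s=0\qquad(0\le s<K).
$$

*Proof.* For a unit vector $y=(y_0,\dots,y_{K-1})$, put $\mu_k=\sum_{l<k}y_l^2$. Let $H_y$ equal $\operatorname{sgn}(y_k)|\sigma_k|$ on $(\mu_k,\mu_{k+1})$. The map
$$
y\longmapsto\Big(\int_0^1H_y(t)\,t^s\,dt\Big)_{0\le s\le K-2}
$$
is continuous and odd. By the Borsuk–Ulam theorem, every continuous odd map from the unit sphere of $\mathbb R^K$ to $\mathbb R^{K-1}$ has a zero. Fix such a zero $y$.

The function $H_y$ is nonzero almost everywhere. It has at least $K-1$ sign changes, since otherwise some polynomial of degree at most $K-2$ would share its sign. Hence all $y_k$ are nonzero and alternate in sign. Replacing $y$ by $-y$ if necessary, we have $H_y=\sigma_k$ on $(\mu_k,\mu_{k+1})$. For $1\le s<K$, summation by parts gives
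$$
\sum_{k=0}^Ku_k\mu_k^s=-\sum_{k<K}\sigma_k(\mu_{k+1}^s-\mu_k^s)=-s\int_0^1H_y(t)\,t^{s-1}dt=0.
$$
The case $s=0$ is a hypothesis. ∎

*Proof of Theorem 3.* We begin with $n=\infty$. Work in the Banach space of continuous functions with finite norm
$$
\|g\|=\sup_{x\in\mathbb R}|g(x)|e^{-|x|}.
$$
In this space $\Phi$ is smooth on $(0,1)$, and translation by $a$ has norm at most $e^{|a|}$. For $\delta\le\frac12$, the functions of Lemma 4 satisfy $|g_i(x)-x^i|\le\delta|x|^{i+1}e^{|x|/2}$. Hence $\|g_i-x^i\|=O(\delta)$, uniformly in the choice of rates.

Call a pattern *exponential* if, for every $\varepsilon\in(0,\frac12)$, there are distinct rates in $(0,\varepsilon)$, nonzero weights, and constants $\rho_\tau\ne0$ such that
$$
\big\|S_\tau/\rho_\tau-C_{d_\tau}(\cdot-\tau)\big\|<\varepsilon\quad\text{whenever }d_\tau>0.\tag{6}
$$
Taking $\varepsilon$ small shows that such a pattern is realized for $n=\infty$. The pattern $(0)$ is exponential.

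Let $d$ be exponential of length $\ell$, and put $M=(K+1)\ell$ and $D=K\ell-1$. Let $d'$ consist of $K$ copies of $d$, then $\ell-1$ zeros, then $D$. We show that $d'$ is exponential. Fix $\varepsilon$.

*Choice of the old list.* Choose $\delta<\varepsilon e^{-M}/2$ so small that, for any $\ell$ distinct rates in $(0,\delta)$, the space $V_K$ contains a function $G$ with $\|G-C_D(\cdot-M)\|<\varepsilon/2$. Take a list for $d$ with parameter $\delta$.

*Copying.* The new list has blocks $0,\dots,K$, each with the rates $\lambda_1,\dots,\lambda_\ell$. For a large number $A$, its weights are
$$
u_{jk}=(-A)^kc_je^{\lambda_jk\ell}\quad(k<K),\qquad u_{jK}=-\sum_{k<K}u_{jk}.
$$
For $k<K$, the partial sum in position $k\ell+\tau$ is
$$
(-A)^kS_\tau(x-k\ell)+\sum_{i<k}(-A)^iS_\ell(x-i\ell).
$$
After division by $(-A)^k\rho_\tau$, the error in (6) is at most $e^M\delta+O(1/A)$. Fix $A$ so large that this is less than $\varepsilon$, and that $(u_{j0},\dots,u_{jK})$ satisfies the hypothesis of Lemma 5 for every $j$. All $u_{jk}$ are then nonzero.

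*Separating the rates.* Lemma 5 supplies numbers $\mu_{jk}$ to which Lemma 3(a) applies with $r=K$. Replace the rates by $\lambda_j+\eta\mu_{jk}$, and add the weights given by Lemma 3(b) for $G$. The total sum becomes
$$
\eta^{K-1/2}\big(G+O(\eta^{1/2})\big).
$$
For small $\eta$, this gives (6) in position $M$. The inherited inequalities persist, the weights remain nonzero, and the rates are distinct and lie in $(0,\varepsilon)$. Thus $d'$ is exponential.

*Counting.* The densities satisfy
$$
\kappa'=\frac{K\ell\kappa+K\ell-1}{(K+1)\ell}\ge\frac{K\kappa+K-1}{K+1}.
$$
After $K$ rounds starting from $(0)$, the length is $m=(K+1)^K$ and the density is at least
$$
(K-1)\left(1-\Big(\frac K{K+1}\Big)^K\right)\ge\frac{K-1}2.
$$
Lemma 2 proves the bound for $n=\infty$.

*Finite powers.* Let $(4m)^6\le n<\infty$. We show that the same pattern is realized for $\phi_n$. Let $Y$ be a gamma random variable with shape $n$ and mean $1$. Then $\phi_n(u)=\mathbb E\,e^{-uY}$. Keeping the weights and rates from (6), the partial sums for $\phi_n$ are therefore
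$$
S^{(n)}_\tau(x)=\mathbb E\,S_\tau(xY),\qquad x\ge0.
$$

Fix $\tau$ with $d_\tau>0$ and $x\in W_\tau$, so that $x\le2m$. Write $C=C_{d_\tau}$. Markov's inequality on $[0,\frac12]$ states that $\max|P'|\le4(\deg P)^2\max|P|$ for every polynomial $P$. Hence $|C^{(i)}|\le(4m^2)^i$ on that interval. With $U=8m^3(Y-1)$, Taylor's formula gives
$$
|C(xY-\tau)-C(x-\tau)|\le e^{|U|}-1\le|e^U-e^{-U}|.
$$
For $|s|\le n/2$ we have
$$
\mathbb E\,e^{s(Y-1)}=e^{-s}(1-s/n)^{-n}\le e^{s^2/n}.
$$
Taking $s=\pm16m^3$ gives $\mathbb E\,e^{\pm2U}\le e^{1/16}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\,|e^U-e^{-U}|\le(2e^{1/16}-2)^{1/2}<\tfrac12 .
$$
Together with (6), this yields
$$
\big|S_\tau^{(n)}(x)/\rho_\tau-C(x-\tau)\big|<\tfrac12+\varepsilon\,\mathbb E\,e^{2mY}.
$$
The expectation is finite because $n>2m$. For small $\varepsilon$ the right side is below $1$, so the pattern is realized and Lemma 2 applies.

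For the last assertion of the theorem, take the largest $K$ with $(4(K+1)^K)^6\le\nu$. It satisfies $K\sim\log\nu/(6\log\log\nu)$. ∎

### 4.4 Discussion on the result

Our constructions produce sign changes, and a continuous function with $Z$ sign changes maps $Z$ disjoint intervals onto one common interval around $0$. A layer can therefore *identify* $\Omega(\log\log w)$ intervals per unit, in the sense of [1, 3]. This holds for $n\le1$ as well as for $n>1$.

The bounds also pass to $n_0$ inputs. Take a region to be a maximal connected open set on which the output is differentiable and each partial derivative keeps a weak sign. Every product of regions of $F$ is a region of $F(x_1)+\dots+F(x_{n_0})$, as one sees by projecting onto the axes. Thus $w$ units give at least $R_n(\lfloor w/n_0\rfloor)^{n_0}$ regions. For fixed $n_0$, this improves the one-layer bound $\sum_{j\le n_0}\binom wj$ of [1] by a factor $\Omega((\log\log w)^{n_0})$.

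Finally, the order $w\log w$ is exact in a slightly larger model. Call a family of analytic functions on an open interval $I$ *regular* if the Wronskian of every subfamily has no zero in $I$. For distinct rates, the Wronskians of the functions $\phi_n(\lambda_jx)$ have no zero on $[0,\infty)$. Indeed, they are nonzero multiples of Vandermonde determinants in the numbers $\lambda_j/(1+\lambda_jx/n)$.

**Theorem 4.** *Let $\psi_1,\dots,\psi_m$ be regular on $I$, and let $I_1<\dots<I_m$ be disjoint subintervals. For any weights, the total number of sign changes of $\sum_{j\le\tau}c_j\psi_j$ on $I_\tau$, summed over $\tau$, is at most $(m+1)\lceil\log_2(m+1)\rceil$.*

*Conversely, let $m$ be a power of two and $n\in(0,\infty]$. The total can be at least $\frac12m\log_2m$ for a regular family $\psi_j=\phi_n(\lambda_jx)+q_j(x)$ on $(0,1)$, where the $q_j$ are polynomials of degree less than $m$ with arbitrarily small coefficients.*

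*Proof.* For the upper bound, repeat the proof of (3) with
$$
g_{\{k,\dots,l\}}=\operatorname{Wr}\Big(\psi_{k+1},\dots,\psi_l,\sum_{i\le k}c_i\psi_i\Big).
$$
Step (2) follows from Rolle's theorem and the classical identity [9]
$$
\left(\frac{\operatorname{Wr}(\Psi,g)}{\operatorname{Wr}(\Psi,\psi_j)}\right)'=\frac{\operatorname{Wr}(\Psi)\operatorname{Wr}(\Psi,\psi_j,g)}{\operatorname{Wr}(\Psi,\psi_j)^2},
$$
where $\Psi$ is a subfamily not containing $\psi_j$.

For the lower bound, order the roots $\theta_j$ of $T_m$ as in the fast Fourier transform: for $r=1,2,4,\dots,m$, each block of positions $\{ir+1,\dots,(i+1)r\}$ is a full level set of $T_r$. This is possible because $T_{2r}=2T_r^2-1$. Put $\lambda_j=2+\theta_j$ and $c_j=1/T_m'(\theta_j)$.

Since $T_m=T_{m/r}\circ T_r$, the sum of $c_j\phi_n(\lambda_jx)$ over such a block is a nonzero multiple of a divided difference of order $r-1$. It vanishes at $x=0$ to order exactly $r-1$. The binary expansion of $\tau$ now gives
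$$
S_\tau(x)=\beta_\tau x^{d_\tau}+O(x^{d_\tau+1}),\qquad\beta_\tau\ne0,
$$
where $d_\tau+1$ is the largest power of two dividing $\tau$. We have $\sum_\tau d_\tau=\frac12m\log_2m$.

Let $P_\tau$ be monic of degree $d_\tau$, with simple roots in the interior of $W_\tau$. Put $Q_0=0$ and
$$
Q_\tau(x)=\beta_\tau\big(\eta^{d_\tau}P_\tau(x/\eta)-x^{d_\tau}\big),\qquad q_j=(Q_j-Q_{j-1})/c_j.
$$
The coefficients of $q_j$ are $O(\eta)$, so the family is regular on $(0,1)$ for small $\eta$. Its partial sums are $S_\tau+Q_\tau$, and
$$
\eta^{-d_\tau}(S_\tau+Q_\tau)(\eta x)\longrightarrow\beta_\tau P_\tau(x)\qquad(\eta\downarrow0).
$$
Take $I_\tau=\eta W_\tau$ with $\eta$ small. ∎

Any improvement in the order of Theorem 1 must therefore use more about the activation than the nonvanishing of these Wronskians.

## 5. Conclusions

We showed that the number of response regions per unit in a single PoLU layer is unbounded for every power, and at most logarithmic in the width. For ELUs, and for powers $n\ge w^c$, the maximal number of regions lies between constant multiples of $w\log w/\log\log w$ and $w\log w$.

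We have not determined the exact order. For a fixed finite power, the remaining gap is between $w\log\log w$ and $w\log w$, and we do not know whether PoLU and ELU have the same order of growth. The constructions use very large widths and delicate cancellation. They describe what a layer can represent, and we make no claim about what training will find.

## References

[1] Y. Li, P. L. K. Ding and B. Li. Training neural networks by using Power Linear Units (PoLUs). arXiv:1802.00212, 2018.

[2] R. Pascanu, G. Montúfar and Y. Bengio. On the number of response regions of deep feed forward networks with piece-wise linear activations. arXiv:1312.6098, 2013.

[3] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

[4] D.-A. Clevert, T. Unterthiner and S. Hochreiter. Fast and accurate deep network learning by exponential linear units (ELUs). *ICLR*, 2016.

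[5] S. Goebbels. On sharpness of error bounds for single hidden layer feedforward neural networks. arXiv:1811.05199, 2018.

[6] D. Yarotsky. Elementary superexpressive activations. arXiv:2102.10911, 2021.

[7] B. Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973, 2026.

[8] P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

[9] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Parts V and VII. Springer, 1976.

[10] P. Koiran, N. Portier and S. Tavenas. A Wronskian approach to the real τ-conjecture. *J. Symbolic Comput.* 68, 2015.

[11] G. Binyamini, A. Kiro, A. Logunov, D. Novikov and D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.

[12] S. Hart and M. Sharir. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica* 6, 1986.

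[13] A. Wiernik and M. Sharir. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete Comput. Geom.* 3, 1988.

[14] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[15] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[16] A. Pinkus. A simple proof of the Hobby–Rice theorem. *Proc. Amer. Math. Soc.* 60, 1976.
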